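# Sample Complexity of Kernel-Based Q-Learning with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning in very large state spaces usually assume that the transitions have a simple representation, such as a kernel, and that the algorithm is given this representation or a small class containing it. We determine the price of dropping the second assumption. Consider a discounted MDP with $A$ actions and effective horizon $H$, and an algorithm that can only call a generative model and read rewards. If the transitions have rank $d$, we compute the optimal Q-values of any given state to accuracy $\epsilon$ from $(AH\log(2/\epsilon))^{O(d)}\epsilon^{-2}$ samples, looking at most $2d+1$ steps ahead. If they have norm $B$ in the RKHS of an arbitrary unknown kernel, then $(BH)^{O(B^2)}\epsilon^{-2-\theta}$ samples suffice for any fixed $A$ and $\theta>0$. Both horizon exponents are optimal up to constant factors. The main tool is a nonlinear analogue of the Cayley–Hamilton theorem: in rank $d$, the optimal Q-function is obtained exactly from $d$ Bellman backups and linear combinations with controlled coefficients.

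## 1 Introduction

Reinforcement learning (RL) is used in games, robotics and algorithm design, where a simulator is available but the states are too numerous to list. Theory explains learning at this scale through structure in the transitions. In a linear Markov decision process (MDP), they have low rank. In a kernel-based MDP, they have bounded norm in a reproducing kernel Hilbert space (RKHS). For the latter model, Yeh et al. (2023) showed that a generative model suffices to find an $\epsilon$-optimal policy, with a number of samples governed by the information gain of the kernel.

Such results assume both that the structure exists and that the algorithm has been told what it is. A kernel adapted to the dynamics of a complex simulator is rarely known. Representation learning asks instead for a class containing the right features, and pays for the size of that class. This leaves a basic question. *How many samples are needed in a kernel-based MDP when nothing is known about the kernel?*

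One might expect the structure to be useless in this case. The algorithm cannot see that two states are similar, and it may never meet the same state twice. What remains is tree search, whose worst-case cost is exponential in the effective horizon $H=1/(1-\gamma)$ (Kearns et al., 2002). We show that the existence of a kernel is already enough to make the cost polynomial in $H$, and we determine the order of the degree.

### 1.1 Contributions

- We show that the optimal Q-function of every rank-$d$ MDP is produced exactly by a short *program*, consisting of $d$ Bellman backups and linear combinations of total weight at most $(8H)^d$. For an arbitrary kernel, programs of logarithmic length approximate it. Programs thus form one function class that serves all kernels.
- We give an algorithm, KFLearn (kernel-free Q-learning), that selects and evaluates a program on a shallow random tree. It uses no features, metric, densities, or supplied class of models, values or policies. For fixed $A$ and rank $d$, it needs $\tilde O(H^{4d}\epsilon^{-2})$ samples. For a kernel-based MDP of norm $B$, it needs $(BH)^{O(B^2)}\epsilon^{-2-\theta}$ samples, with no condition on eigenvalues, smoothness or dimension.
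- We prove that every algorithm needs $\Omega(H^d\epsilon^{-2})$ samples for fixed $d\ge3$, on instances that have rank $d$ and norm $\sqrt d$. The optimal horizon exponent is therefore $\Theta(d)$ in the first setting and, for fixed $A$, $\Theta(B^2)$ in the second. With known features it is an absolute constant.

These results have limitations. The action set is finite. Samples are counted per decision, which is unavoidable without a kernel (Section 4.2). In infinite rank, the constant in the exponent depends on $A$ and $\theta$, and our running time is quasi-polynomial.

**Table 1.** Sample complexities under different prior knowledge. The first two rows learn a policy with a generative model. The next two count episodes of length $H$. The others count samples per decision. Our rows treat $A$, $d$, $B$ and $\theta$ as fixed.

| Result | MDP | Given to the algorithm | Samples |
|---|---|---|---|
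| Yeh et al. (2023) | kernel, exponential eigendecay | kernel | $\tilde O(H^7\epsilon^{-2})$ |
| Kitamura et al. (2023) | linear | features | $\tilde O(d^2H^3\epsilon^{-2})$ |
| Huang and Cheng (2026) | rank $d$ | model class $\Theta$ | $\tilde O(dAH^3\epsilon^{-2}\log\lvert\Theta\rvert)$ |
| Sekhari et al. (2021) | rank $d$ | policy class $\Pi$ | $\tilde O(A^{3d}H^{4d}\epsilon^{-2}\log\lvert\Pi\rvert)$ |
| Kearns et al. (2002) | arbitrary | nothing | $(AH/\epsilon)^{\tilde O(H)}$ |
| **KFLearn** | rank $d$ | the number $d$ | $\tilde O(H^{4d}\epsilon^{-2})$ |
| **KFLearn** | any kernel | the number $B$ | $H^{O(B^2)}\epsilon^{-2-\theta}$ |
| **Lower bound** | rank $d=B^2$ | $d$ and $B$ | $\Omega(H^d\epsilon^{-2})$ |

### 1.2 Related Work

Kernel-based RL has been studied with a given sampling distribution (Long et al., 2021), without rewards (Kayal et al., 2025) and online (Hu and Simchi-Levi, 2026). In all these works the kernel is known. Work on low-rank MDPs with unknown features assumes a realizable class (Agarwal et al., 2020; Huang and Cheng, 2026).

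The closest work to ours is Sekhari et al. (2021). They apply the Cayley–Hamilton theorem to the Markov chain of a *fixed policy*, extrapolate its rewards from the first $O(d)$ steps, and select the best member of a given class $\Pi$. We compete with all policies, so $\log|\Pi|$ is unbounded and the relevant equation is nonlinear. Our lower bound adapts their slow combination lock to algorithms that can resample any state.

Our access model is that of Kearns et al. (2002). For arbitrary MDPs, Beck et al. (2023) obtain a cost polynomial in $1/\epsilon$, with a degree that depends on the discount factor. Rust (1997) avoids tree search by evaluating transition densities. The preprint arXiv:2612.32437 obtains accuracy exponent two for Lipschitz rewards and transitions with a common modulus of continuity in total variation. We have neither densities nor a geometry on the states. To our knowledge, no bound subexponential in $H$ has been published for our setting, even in fixed rank.

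Several ingredients have precedents. Bellman iterates and residuals serve as features for policy evaluation in Petrik (2007), Parr et al. (2007) and Xia and Wainwright (2023). Linear combinations of nonlinear iterates go back to Anderson (1965). Our treatment of infinite rank extracts slow directions from differences of iterates, as in Shroff and Keller (1993). Our estimator is a nested multilevel Monte Carlo method (Giles, 2008; Beck et al., 2023; Syed and Wang, 2023).

**Paper structure.** Section 2 sets up the problem and Section 3 presents KFLearn. Section 4 states the results and Section 5 outlines the analysis. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Discounted Markov Decision Process

The state space $\mathcal S$ is any measurable space, the action set $\mathcal A$ has $A\ge2$ elements, and $\mathcal Z=\mathcal S\times\mathcal A$. The reward $r:\mathcal Z\to[0,1]$ is known, the transition law $P$ is unknown, and $\gamma\in[1/2,1)$. All functions are bounded and measurable. Policies are stationary and may be randomized. We write
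$$[PV](z)=\mathbb E_{s'\sim P(\cdot|z)}V(s'),\qquad [\pi y](s)=\sum_a\pi(a|s)y(s,a).$$

For $y:\mathcal Z\to\mathbb R$, the *Bellman backup* is
$$F(y)=PV_y,\qquad V_y(s)=\max_a\{r(s,a)+\gamma y(s,a)\}.$$
Its fixed point is $y^*=PV^*$, and $Q^*=r+\gamma y^*$. We need a slightly wider class of maps.

**Definition 1.** A *backup* is a map $F(y)=P\Phi(y)$ such that $\|\Phi(0)\|_\infty\le1$ and, for every $y,y'$, some policy $\pi$ satisfies $\Phi(y)-\Phi(y')=\gamma\pi(y-y')$.

The Bellman backup qualifies, because a difference of two maxima lies between the smallest and largest coordinate differences. Every backup is a $\gamma$-contraction in $\|\cdot\|_\infty$, and its fixed point has norm at most $H$.

### 2.2 RKHS and Multilevel Averages

For a positive semidefinite kernel $K$ on $\mathcal Z$ with $K(z,z)\le1$, let $\mathcal H_K$ be its RKHS. The reproducing property gives $|f(z)|\le\|f\|_{\mathcal H_K}$.

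We estimate nested expectations by a standard device. Put $n_i=4^i(i+1)^2$. Given random variables $X_0,X_1,\dots$ and $X_{-1}=0$, their *multilevel average of precision $\ell$* is
$$\sum_{m=0}^{\ell}\big(\text{average of }n_{\ell-m}\text{ copies of }X_m-X_{m-1}\big),$$
where all copies are independent. Below, RMSE means root mean square error.

**Lemma 1.** If $|X|\le\sigma$ and $\mathbb E(X_m-X)^2\le\sigma^24^{-m}$ for all $m\ge0$, then the multilevel average estimates $\mathbb EX$ with RMSE at most $4\sigma2^{-\ell}$.

### 2.3 Problem Formulation

**Assumption 1.** There is a kernel $K$ with $K(z,z)\le1$, unknown to the algorithm, such that $\|PV\|_{\mathcal H_K}\le B\|V\|_\infty$ for all $V$.

Taking $V=1$ shows that $B\ge1$. Yeh et al. (2023) assume that each section $P(s'|\cdot)$ of the transition density has RKHS norm at most one, which forces the density to be at most one. Assumption 1 then holds with $B^2=\operatorname{vol}(\mathcal S)$, for the kernel $\int P(s|z)P(s|z')\,ds$.

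We say that $P$ has *rank at most $d$* if the space of functions $PV$ has dimension at most $d$. This is the case of an unknown linear kernel, and here we need no norm bound.

The algorithm receives a state $s_0$ and may draw $s'\sim P(\cdot|z)$ at pairs $z$ of its choice. With probability at least $1-\delta$, its output must satisfy
$$\max_a|\widehat Q(s_0,a)-Q^*(s_0,a)|\le\epsilon. \tag{1}$$
Its *sample complexity* is the largest number of draws it makes.

This also yields a policy. At each visited state, run the algorithm with accuracy $\epsilon/(4H)$ and failure probability $\epsilon/(2H^2)$, and act greedily. The expected gap $V^*(s)-Q^*(s,a)$ is at most $\epsilon/H$, so $\|V^\pi-V^*\|_\infty\le\epsilon$.

## 3 Kernel-Free Q-Learning

KFLearn replaces the RKHS by a class of functions built from the simulator itself.

**Programs.** A *program of length $k$* is an array $c=(c_{ji})_{0\le i<j\le k}$. Run with a backup $F$, it produces
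$$y_0=0,\qquad y_j=\sum_{i<j}c_{ji}F(y_i),$$
and its *output* is $y_k$. Its *weight* is $\max_jw_j$, where
$$w_0=0,\qquad w_j=\sum_{i<j}|c_{ji}|(1+w_i).$$
By induction, $\|y_j\|_\infty\le w_j$ and $\|F(y_j)\|_\infty\le1+w_j$. Repeating the last row lengthens a program without changing its output or weight. The algorithm always uses the Bellman backup.

**Trees.** A *tree at $z$ of height $h$ and precision $\ell$* is empty if $h=0$. Otherwise, for each $m=0,\dots,\ell$, it contains $n_{\ell-m}$ draws $s'\sim P(\cdot|z)$. For each such draw and each action $a$, it contains independent trees at $(s',a)$ of height $h-1$: one of precision $m$ and, if $m\ge1$, one of precision $m-1$.

One tree provides estimates for all programs. Set $\hat y_0=0$. For $i<h$, let $\widehat F_i(z)$ be the multilevel average of
$$X_m=\max_a\{r(s',a)+\gamma\hat y_i(s',a)\},$$
where $\hat y_i(s',a)$ comes from the subtree of precision $m$. For $j\le\min(h,k)$, set $\hat y_j(z)=\sum_{i<j}c_{ji}\widehat F_i(z)$.

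**Selecting a program.** Let $z_0,z_1,\dots$ be the state-action pairs visited from $s_0$ under uniformly random actions. Let $\nu$ be the law of $z_t$ for $t$ uniform on $\{0,\dots,k\}$. We score a program by its residual
$$\mathcal E(y_k)=\mathbb E_{z\sim\nu}|F(y_k)(z)-y_k(z)|.$$
We estimate this by the multilevel average of $X_m=|\widehat F_k(z)-\hat y_k(z)|$, where $z\sim\nu$ and $X_m$ uses a tree at $z$ of height $k+1$ and precision $m$.

> **Algorithm 1: KFLearn**
>
> **Input:** state $s_0$, length $k\ge1$, weight $W\ge1$, tolerance $\eta\in(0,1]$, failure probability $\delta$.
>
> 1. Let $\mathcal P$ be the set of programs of length $k$ and weight at most $W$ whose entries are multiples of $\tau=\eta/(k(1+W)^2)$.
> 2. Set $\ell=\lceil\log_2(24W(4\sqrt A)^{k+1}/\eta)\rceil$ and $J=\lceil8\log((A+1)|\mathcal P|/\delta)\rceil$.
> 3. Repeat independently $J$ times: draw the samples for a residual estimate of precision $\ell$, and a tree of height $k$ and precision $\ell$ at each $(s_0,a)$.
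> 4. For each program in $\mathcal P$, take the median of the $J$ estimates of $\mathcal E(y_k)$ and of each $y_k(s_0,a)$.
> 5. Select the program with the smallest median residual.
>
> **Output:** $\widehat Q(s_0,a)=r(s_0,a)+\gamma\cdot(\text{its median estimate of }y_k(s_0,a))$.

The shape of the sampled trees is fixed in advance, and no sampled state is more than $2k+1$ transitions from $s_0$.

## 4 Sample Complexity of KFLearn

The error of KFLearn depends on how well short programs approximate fixed points.

**Definition 2.** $P$ is *$(k,W,\zeta)$-shallow* if, for every backup, some program of length $k$ and weight at most $W$ has output within $\zeta$ of the fixed point in $\|\cdot\|_\infty$.

**Theorem 1.** Suppose $P$ is $(k,W,\zeta)$-shallow, and put $\Lambda=(k+1)A^{k+1}W$. With probability at least $1-\delta$, KFLearn satisfies
$$\max_a|\widehat Q(s_0,a)-Q^*(s_0,a)|\le9\Lambda(\eta+\zeta).$$
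The number of samples it draws is
$$N\le2J\,4^\ell(6A)^{k+2}\binom{\ell+3k+6}{\ell}. \tag{2}$$

### 4.1 Sample Complexity

Every kernel-based MDP turns out to be shallow, which gives our main result. Throughout, $C$ denotes a universal constant that may change between occurrences.

**Theorem 2.** Let $\epsilon,\delta\in(0,1)$. With suitable inputs, KFLearn achieves (1) with probability at least $1-\delta$ in each of the following cases.

**(i)** If $P$ has rank at most $d$, it looks at most $2d+1$ steps ahead and uses
$$N\le C^dA^{4d+5}\,\frac{H^{4d}}{\epsilon^2}\,\log^{3d+7}\!\Big(\frac{AH}{\epsilon}\Big)\log\frac2\delta .$$

**(ii)** Under Assumption 1, for any $\theta\in(0,1]$, it uses
$$N\le\frac{(BH)^{\beta B^2}}{\epsilon^{2+\theta}}\log\frac2\delta ,$$
where $\beta$ depends only on $A$ and $\theta$.

The inputs depend on $P$ only through $d$ or $B$.

The number of arithmetic operations is polynomial in $N$ and $|\mathcal P|\le(12kW^3/\eta)^{k^2}$. For fixed $\delta$, it is polynomial in $AH/\epsilon$ in case (i) with $d$ fixed. It is $\exp(O(\log^3(H/\epsilon)))$ in case (ii) with $A$, $B$ and $\theta$ fixed.

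**Specific kernels.** Under the assumption of Yeh et al. (2023) with finitely many actions, part (ii) applies with $B^2=\operatorname{vol}(\mathcal S)$. The same run of the algorithm serves Matérn kernels of every smoothness and dimension, neural tangent kernels, and kernels whose information gain grows linearly.

### 4.2 Optimality of the Sample Complexities

**Theorem 3.** Let $d\ge3$, $H\ge d$ and $\epsilon\le H/24$. Suppose an algorithm achieves (1) with probability at least $3/4$ on every finite MDP with $A$ actions that has rank at most $d$ and satisfies Assumption 1 with $B^2=d$. Then its sample complexity satisfies
$$N\ge\frac1C\Big(\frac{(A-1)(H-1)}{d-2}\Big)^{d-2}\frac{H^2}{\epsilon^2}.$$
This holds even if it adaptively queries states it has never observed.

For fixed $A$ and $d$, the optimal sample complexity therefore lies between $H^d\epsilon^{-2}$ and $H^{4d}\epsilon^{-2}$, up to logarithmic factors. For $B^2\ge3$, taking $d=\lfloor B^2\rfloor$ shows that the exponent in Theorem 2(ii) must have order $B^2$.

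The same instances explain why samples are counted per decision. In them, the correct action at an untouched state is independent of all collected data, so a policy that stops calling the simulator can only guess.

## 5 Analysis

The analysis has three parts. Short programs exist, they can be evaluated cheaply, and short random rollouts identify a good one.

**Finite rank.** Value iteration needs about $H$ steps to reduce its error by a constant factor. However, its small gain per step suffices to leave any subspace that misses the fixed point, provided we start from the nearest point of that subspace. This can happen at most $d$ times. The gain is proportional to the current error, so the coefficients do not depend on any condition number of the features.

**Lemma 2.** If $P$ has rank at most $d$, then it is $(d,(8H)^d,0)$-shallow.

**Arbitrary kernels.** Assumption 1 makes $P$ a Hilbert–Schmidt operator with respect to some unknown measure. We iterate the backup on the orthogonal complement of a small subspace, and choose the component inside the subspace by Brouwer's theorem. If successive differences shrink quickly, the error drops. Otherwise one difference is a new direction on which $P^*$ is large. This direction is itself computed by a program, and there can be only a few such directions.

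**Lemma 3.** Under Assumption 1, for every $b\ge1$ and every integer $k\ge Ce^{25b}AB^2\log(ABH)$, $P$ is $(k,e^k,e^{-bk})$-shallow.

Neither lemma needs to be constructive, because KFLearn searches over the coefficients.

**Evaluating programs.** Multilevel averaging pays the factor $4^\ell$ once, however deep the nesting.

**Lemma 4.** In a tree of height $h$ and precision $\ell$:

- $\widehat F_i(z)$ estimates $F(y_i)(z)$ with RMSE at most $(4\sqrt A)^h(1+w_i)2^{-\ell}$;
- $\hat y_j(z)$ estimates $y_j(z)$ with RMSE at most $(4\sqrt A)^hw_j2^{-\ell}$;
- the number of samples is at most $N_h(\ell):=4^\ell(6A)^h\binom{\ell+3h}{\ell}$.

**From residuals to errors.** The error of a program solves a linear Bellman equation driven by its residual. Applying shallowness a second time, to this equation, shows that the first $k$ steps control the error.

**Lemma 5.** Suppose $P$ is $(k,W,\zeta)$-shallow. If $y$ is the output of a program of weight at most $W$, run with the Bellman backup, then
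$$\max_a|y-y^*|(s_0,a)\le2\Lambda\,\mathcal E(y)+3W\zeta.$$

## 6 Conclusion

In a kernel-based MDP with finitely many actions, a generative model alone suffices to act near-optimally with polynomially many samples in the horizon, at nearly the Monte Carlo rate in $\epsilon$. The price of not knowing the kernel is the degree of the polynomial, which has the order of the rank or of the squared norm. Three questions remain open: the exact exponent between $d$ and $4d$, whether the exponent in infinite rank must grow with $A$, and whether that case admits polynomial running time.

## Appendix A: Grothendieck's Theorem

The following is a form of the little Grothendieck theorem (see Pisier, 2012). We include a proof for completeness.

**Lemma 6.** Under Assumption 1, there is a probability measure $\mu$ on $\mathcal S$ such that $\|PV\|_\infty\le\sqrt2B\|V\|_{L^2(\mu)}$ for all $V$.

*Proof.* Write $P_z=P(\cdot|z)$. Homogeneous expressions in measures are computed using densities with respect to any dominating measure. For a finitely supported probability vector $q$ on $\mathcal Z$, define the measure $g_q=(\sum_zq_zP_z^2)^{1/2}$. With independent standard Gaussians $\xi_z$,
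$$\sqrt{2/\pi}\,g_q(\mathcal S)=\mathbb E\sup_{|V|\le1}\sum_z\xi_z\sqrt{q_z}\,[PV](z)\le B\,\mathbb E\Big\|\sum_z\xi_z\sqrt{q_z}K(z,\cdot)\Big\|_{\mathcal H_K}\le B.$$
Hence $G=\sup_qg_q(\mathcal S)$ lies in $[1,\sqrt2B]$.

For the midpoint $\bar q$ of $q$ and $q'$, we have $4g_{\bar q}^2=(g_q+g_{q'})^2+(g_q-g_{q'})^2$. The triangle inequality in $\mathbb R^2$ gives
$$4G^2\ge(g_q(\mathcal S)+g_{q'}(\mathcal S))^2+\|g_q-g_{q'}\|_1^2.$$
So a maximizing sequence converges in total variation to a measure $g$ of mass $G$.

Mixing in any point $z$ and passing to the limit gives $\int(g^2+tP_z^2)^{1/2}\le\sqrt{1+t}\,G$ for $t>0$. Subtract $G$, divide by $t$, and let $t\downarrow0$. Monotone convergence yields $P_z\ll g$ and $\int P_z^2/g\le G$. For $\mu=g/G$, this says $\int(dP_z/d\mu)^2d\mu\le G^2$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B: Proof of Theorems

### B.1 Proof of Theorem 1

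**Rounding.** Take a program whose output is within $\zeta$ of $y^*$, and round its entries toward zero to multiples of $\tau$. No weight increases. The distances $\Delta_j$ between the original and rounded functions satisfy
$$\Delta_j\le\sum_{i<j}|c_{ji}|\Delta_i+\tau k(1+W).$$
By induction, $\Delta_j\le\tau k(1+W)(1+w_j)\le\eta$. So some program in $\mathcal P$ has output within $\zeta+\eta$ of $y^*$, and hence residual at most $2(\zeta+\eta)$.

**Estimation.** By Lemma 4, Lemma 1 applies to each residual estimate with $\sigma=3W(4\sqrt A)^{k+1}$. Thus all residual estimates, and all estimates at $s_0$, have RMSE at most $\eta/2$. By Chebyshev's inequality, each is within $\eta$ with probability at least $3/4$. By Hoeffding's inequality, each median fails with probability at most $e^{-J/8}$. With probability at least $1-\delta$, all $(A+1)|\mathcal P|$ medians are therefore within $\eta$.

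On this event the selected program has residual at most $2\zeta+4\eta$. By Lemma 5, the output error is at most
$$2\Lambda(2\zeta+4\eta)+3W\zeta+\eta\le9\Lambda(\eta+\zeta).$$

**Cost.** A level-$m$ term of a residual estimate uses at most $k+2N_{k+1}(m)\le3AN_{k+1}(m)$ samples. By (6) below, the whole estimate uses at most $N_{k+2}(\ell)$. The trees at $s_0$ use $AN_k(\ell)\le N_{k+2}(\ell)$ more. This proves (2). ∎

### B.2 Proof of Theorem 2

**Finite rank.** Take $k=d$, $W=(8H)^d$ and $\eta=\epsilon/(9\Lambda)$. Lemma 2 and Theorem 1 give (1). With $\iota=\log(AH/\epsilon)$,
$$4^\ell\le C^dA^{3d+3}H^{4d}\epsilon^{-2},\qquad \ell\le Cd\iota,\qquad J\le Cd^3\iota\log(2/\delta).$$
The binomial coefficient in (2) is then at most $(C\iota)^{3d+6}$. Substitution proves (i).

**Arbitrary kernels.** For any $k\ge1$, take $W=e^k$ and $\eta=\epsilon/(18\Lambda)$. There is a constant $a_1=a_1(A,\theta)\ge1$ such that
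$$18\Lambda\le e^{a_1k},\qquad 2^\ell\le e^{a_1k}/\epsilon,\qquad J\le e^{a_1k}\epsilon^{-\theta/3}\log(2/\delta).$$
Apply the inequality $\binom{\ell+m}{\ell}\le(1+t)^\ell(1+1/t)^m$ with $1+t=2^{\theta/3}$. Then (2) gives
$$N\le e^{ak}\epsilon^{-2-2\theta/3}\log(2/\delta)$$
for a constant $a=a(A,\theta)\ge a_1$ that does not depend on $k$.

Now put $b=a+3a/\theta$, let $k_0$ be the threshold in Lemma 3, and choose
$$k=\Big\lceil k_0+\frac{\theta}{3a}\log\frac1\epsilon\Big\rceil .$$
Then $\zeta=e^{-bk}\le\epsilon e^{-ak}\le\eta$, so Theorem 1 gives (1). Finally, $e^{ak}\le e^{a(k_0+1)}\epsilon^{-\theta/3}$, and $a(k_0+1)\le\beta B^2\log(BH)$ for some $\beta=\beta(A,\theta)$. ∎

### B.3 Proof of Theorem 3

**The instances.** Put $k=d-2$, $q=k/(H-1)$ and $\Delta=6\epsilon/H\le1/4$. The states are $s_0$, a goal, and $(k+1)m$ further states. Partition the latter uniformly at random into blocks $S_0,\dots,S_k$ of size $m$, and give each of these states an independent uniform *key* in $\mathcal A$. Let $\mu_i$ be uniform on $S_i$, and let $\mu_{k+1}$ be the point mass at the goal.

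- The goal is absorbing and pays reward one. All other rewards are zero.
- In $S_i$ with $i\ge1$, the key leads to $(1-q)\mu_i+q\mu_{i+1}$, and other actions lead to $\mu_0$.
- In $S_0$, every action leads to $\mu_0$.
- At $s_0$, every action leads to $p\mu_1+(1-p)\mu_0$, where $p$ is one of $p_\pm=\frac12\pm\Delta$.

Thus $P(\cdot|z)=\sum_i\phi_i(z)\mu_i$ for a probability vector $\phi(z)\in\mathbb R^d$. The rank is at most $d$, and Assumption 1 holds with $K(z,z')=\langle\phi(z),\phi(z')\rangle$ and $B^2=d$.

Since $\gamma q=k/H$, the optimal value on $S_1$ is
$$v=H\Big(\frac{\gamma q}{1-\gamma+\gamma q}\Big)^k=H\Big(\frac{k}{k+1}\Big)^k\ge\frac He.$$
The two possible values of $Q^*(s_0,a)=\gamma pv$ differ by $2\gamma\Delta v>2\epsilon$. The algorithm must therefore identify $p$ with probability at least $3/4$.

**Removing the labels.** Given the blocks and keys of the at most $2N$ states touched so far, the rest of the partition and the other keys remain uniform. Up to total variation $O(N^2/m)$, the interaction therefore agrees with the following ideal one. Every reply other than the goal carries a fresh uniform label and an independent key. Every untouched state named by the algorithm has an independent uniform block and key.

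In the ideal interaction, the algorithm grows a forest and learns only which nodes are the goal. The trees are conditionally independent given the history, because the likelihood factorizes over them. Only trees rooted at replies from $s_0$ depend on $p$. Call such a tree *live* if its root is in $S_1$. Once the goal appears in a tree, that tree is known to be live, and its later replies do not depend on $p$.

**Information per query.** Along a fixed action sequence in a live tree, each step before absorption advances with probability $q/A$ and falls into $S_0$ with probability $(A-1)/A$. The sequence therefore reaches the goal with probability at most $\xi=(q/(A-1))^k$.

Consider a query in a tree that depends on $p$ and has not yet shown the goal. Let $\lambda$ be the probability that a live tree with the same shape and actions contains the goal. Let $\lambda+x$ be that probability after adding the new node, so that $x\le\xi$. The reply is the goal with conditional probability
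$$h_\pm=\frac{p_\pm x}{1-p_\pm\lambda}.$$
We have $0\le h_+-h_-\le16\Delta x$ and $x/4\le h_-\le1/2$. The Kullback–Leibler divergence of this reply is zero if $x=0$, and otherwise at most
$$\frac{(h_+-h_-)^2}{h_-(1-h_-)}\le2048\,\Delta^2\xi .$$

By the chain rule and Pinsker's inequality, the two ideal transcripts are within total variation $32\Delta\sqrt{N\xi}$. Identifying $p$ requires total variation at least $1/2$ between the actual transcripts. Letting $m\to\infty$ gives $N\ge1/(4096\Delta^2\xi)$, as claimed. ∎

## Appendix C: Proof of Lemmas

When building a program row by row, we assign to a combination $f=\sum_ic_iF(y_i)$ the weight $w(f)=\sum_i|c_i|(1+w_i)$. This is a norm on the coefficient vector. Any such $f$ may be appended as a row, after which $F(f)$ is available with weight $1+w(f)$.

### C.1 Proof of Lemma 1 [Multilevel averages]

The mean telescopes to $\mathbb EX_\ell$, so the bias is at most $\sigma2^{-\ell}$. For all $m\ge0$, we have $\mathbb E(X_m-X_{m-1})^2\le9\sigma^24^{-m}$. The variance is thus at most $9\sigma^24^{-\ell}\sum_{i\ge1}i^{-2}\le15\sigma^24^{-\ell}$. ∎

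### C.2 Proof of Lemma 2 [Finite rank]

Fix a backup $F$ with fixed point $y^*$. Both $y^*$ and the range of $F$ lie in the space of functions $PV$, which has dimension at most $d$. All norms and distances in this proof refer to $\|\cdot\|_\infty$.

Start from $L_0=\{0\}$. Let $y_j$ be a point of $L_j$ nearest to $y^*$, and put $\Delta_j=\|y_j-y^*\|$. If $\Delta_j=0$, stop. Otherwise set
$$u_j=F(y_j)-y_j,\qquad L_{j+1}=L_j+\mathbb Ru_j.$$
The numbers $\Delta_j$ are nonincreasing. Since $\|F(y_j)-y^*\|\le\gamma\Delta_j$,
$$\|u_j\|\le2\Delta_j,\qquad \operatorname{dist}(u_j,L_j)=\operatorname{dist}(F(y_j),L_j)\ge\Delta_j-\gamma\Delta_j=\Delta_j/H. \tag{3}$$
The dimension grows at every step, so $y_j=y^*$ for some $j\le d$.

It remains to bound the weights. Write $y_j=\sum_{i<j}b_{ji}u_i$. Modulo $L_i$,
$$b_{ji}u_i\equiv y_j-y_i-\sum_{i<l<j}b_{jl}u_l .$$
Using (3) and $\|y_j-y_i\|\le2\Delta_i$, we obtain
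$$|b_{ji}|\le2H\Big(1+\sum_{i<l<j}|b_{jl}|\Big).$$
Downward induction on $i$ gives $|b_{ji}|\le2H(2H+1)^{j-1-i}$.

Since $w(u_i)\le1+2w_i$, the numbers $a_j=(1+2w_j)(2H+1)^{-j}$ satisfy $a_j\le1+2\sum_{i<j}a_i$. Hence $a_j\le3^j$, and $w_j\le(6H+3)^j\le(8H)^d$. ∎

### C.3 Proof of Lemma 3 [Arbitrary kernels]

Fix a backup $F=P\Phi$ with fixed point $y^*$, and take $\mu$ from Lemma 6. We work in the Hilbert space with norm $\|y\|^2=\int\sum_ay(s,a)^2\,d\mu(s)$. Put $D=\sqrt{2A}\,B$.

By Definition 1, $\Phi$ is 1-Lipschitz into $L^2(\mu)$. By Lemma 6 and Bessel's inequality, $\sum_i[PV_i](z)^2\le2B^2$ for every orthonormal family $(V_i)$. So $P$ has Hilbert–Schmidt norm at most $D$. In particular, $F$ is $D$-Lipschitz.

**Stability.** Put $\kappa=2HD$. For $t\in[0,1]$,
$$y-y^*=t(F(y)-y^*)+\xi\quad\Longrightarrow\quad\|y-y^*\|\le\kappa\|\xi\|. \tag{4}$$
Indeed, $f=t(F(y)-y^*)$ satisfies $f=t\gamma P\pi(f+\xi)$ for some policy $\pi$. Hence $\|f\|_\infty\le\gamma\|f\|_\infty+\sqrt2B\|\xi\|$. This gives $\|f\|\le HD\|\xi\|$, and (4) follows.

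**The invariant.** Set
$$M=4D\kappa,\qquad\alpha=e^{-12b},\qquad n=\Big\lceil\frac{\log(\kappa M)}{6b}\Big\rceil,\qquad\rho=\alpha^{n/2}\le\frac1{\kappa M}.$$
We build the program in stages. We maintain a function $\bar y$ and a subspace $L$, both consisting of available combinations, and numbers $\Delta>0$ and $\omega\ge1$ such that
$$\|\bar y-y^*\|\le\Delta,\qquad w(\bar y)\le\omega,\qquad w(x)\le\omega\ \text{ for all }x\in L\text{ with }\|x\|\le M\Delta. \tag{5}$$
Initially $\bar y=0$, $L=\{0\}$, $\Delta=\sqrt A\,H$ and $\omega=1$.

**One stage.** Let $\Pi$ be the orthogonal projection onto $L$. Let $R$ be the radial projection onto the ball of radius $2\kappa\Delta$, which is 1-Lipschitz. Define
$$G(u)=F(\bar y+Ru)-\bar y.$$
For all $u$, we have $\|G(u)\|\le D(1+2\kappa)\Delta+\Delta\le M\Delta$. For $x\in L$, define
$$u_0=x,\qquad u_{i+1}=x+(I-\Pi)G(u_i)\quad(0\le i\le n).$$
The map $x\mapsto\Pi G(u_n)$ is continuous and sends the ball of radius $M\Delta$ in $L$ into itself. By Brouwer's theorem it has a fixed point $x$, which we now use. For this choice, $u_{n+1}=G(u_n)$.

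Append the rows $\tilde y_i=\bar y+Ru_i$ for $i=0,\dots,n$. These are valid rows, because $\tilde y_i$ is a convex combination of $\bar y$ and $\bar y+u_i$, and
$$\bar y+u_{i+1}=F(\tilde y_i)+x-\Pi G(u_i).$$
By (5) and induction, both $\bar y+u_i$ and $\tilde y_i$ have weight at most $(3i+2)\omega$.

Put $g_i=u_{i+1}-u_i$. These differences are orthogonal to $L$, and $\|g_0\|\le M\Delta$. There are two cases.

*Case 1: $\|g_n\|\le\alpha^nM\Delta$.* Write $Ru_n=tu_n$ with $t\in(0,1]$, where $t=1$ if $u_n$ lies in the ball. Since $u_n=G(u_n)-g_n$,
$$\tilde y_n-y^*=t(F(\tilde y_n)-y^*)+\xi,\qquad\xi=(1-t)(\bar y-y^*)-tg_n.$$
Here $\|\xi\|\le\Delta$, so (4) gives $\|Ru_n\|\le(\kappa+1)\Delta<2\kappa\Delta$. This forces $t=1$. Applying (4) again,
$$\|\tilde y_n-y^*\|\le\kappa\rho^2M\Delta\le\rho\Delta.$$
Replacing $(\bar y,\Delta,\omega)$ by $(\tilde y_n,\rho\Delta,14^n\omega)$ preserves (5).

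*Case 2: $\|g_n\|>\alpha^nM\Delta$.* Let $i\ge1$ be the first index with $\|g_i\|>\alpha^iM\Delta$, and put $\psi=g_i/\|g_i\|$. We have
$$g_i=(I-\Pi)P\big(\Phi(\tilde y_i)-\Phi(\tilde y_{i-1})\big).$$
Taking the inner product with $\psi$ gives $\|g_i\|\le\|P^*\psi\|\,\|g_{i-1}\|$. Hence $\|P^*\psi\|>\alpha$.

Moreover, $w(g_i)\le13n\omega$ and $\|g_i\|>\rho^2M\Delta$. Every element of $L+\mathbb R\psi$ with norm at most $M\Delta$ therefore has weight at most $\omega+13n\rho^{-2}\omega$. Replacing $(L,\omega)$ by $(L+\mathbb R\psi,\,14^n\rho^{-2}\omega)$ preserves (5).

**Counting stages.** The directions added in Case 2 are orthonormal, so $\sum_\psi\|P^*\psi\|^2\le D^2$. That case thus occurs at most $m_2=D^2/\alpha^2$ times.

Stop when $\sqrt2B\Delta\le e^{-bk}$, and append $F(\bar y)$ as the last row. By Lemma 6, $\|F(\bar y)-y^*\|_\infty\le e^{-bk}$. Since $DH\le1/\rho$, the number $m_1$ of stages in Case 1 satisfies $m_1\le2+bk/\log(1/\rho)$. Equivalently, $nm_1\le2n+k/6$.

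The length of the program is at most
$$2n(m_1+m_2)+1\le k/3+2n(m_2+2)+1.$$
The logarithm of its weight is at most
$$1+3n(m_1+m_2)+12bnm_2\le k/2+16bn(m_2+2).$$
Both are at most $k$ once $k\ge32bn(m_2+2)$. This follows from the hypothesis, because $bn\le b+\log(\kappa M)$ and $m_2=2e^{24b}AB^2$. ∎

### C.4 Proof of Lemma 4 [Evaluating programs]

We use induction on $h$. The case $h=0$ is trivial. For $i<h$, let $X=V_{y_i}(s')$ with $s'\sim P(\cdot|z)$. Then $\mathbb EX=F(y_i)(z)$, $|X|\le1+w_i$, and
$$(X_m-X)^2\le\sum_a\big(\hat y_i(s',a)-y_i(s',a)\big)^2.$$
So Lemma 1 applies with $\sigma=\sqrt A(4\sqrt A)^{h-1}(1+w_i)$, which gives the bound for $\widehat F_i$. Minkowski's inequality gives the bound for $\hat y_j$.

A draw at level $m$, together with its subtrees, costs at most $1+2AN_{h-1}(m)\le3AN_{h-1}(m)$. Since $n_i\le2\cdot4^i\binom{i+2}{2}$,
$$\sum_{m=0}^\ell n_{\ell-m}\,3AN_{h-1}(m)\le4^\ell(6A)^h\sum_{m=0}^\ell\binom{\ell-m+2}{2}\binom{m+3h-3}{m}=N_h(\ell). \tag{6}$$
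The last step compares coefficients in $(1-x)^{-3}(1-x)^{-(3h-2)}=(1-x)^{-(3h+1)}$. ∎

### C.5 Proof of Lemma 5 [From residuals to errors]

Let $u=y-F(y)$, so that $\|u\|_\infty\le3W$. By Definition 1, there is a policy $\pi$ such that $T=\gamma P\pi$ satisfies
$$y-y^*=u+T(y-y^*).$$
Hence $T(y-y^*)/(3W)$ is the fixed point of the affine backup $g\mapsto T(g+u/(3W))$.

By induction, row $j$ of any program run with this backup has the form $\sum_{t=1}^jb_tT^tu/(3W)$ with $\sum_t|b_t|\le w_j$. Shallowness therefore provides coefficients with $\sum_t|b_t|\le W$ and
$$\Big\|y-y^*-u-\sum_{t=1}^kb_tT^tu\Big\|_\infty\le3W\zeta .$$

Any action distribution is at most $A$ times the uniform one. So for $0\le t\le k$,
$$|T^tu|(s_0,a)\le A^{t+1}\,\mathbb E|u(z_t)|\le(k+1)A^{k+1}\mathcal E(y).$$
Combining the last two displays and using $1+W\le2W$ proves the lemma. ∎
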